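# A short convergence proof for an alternating iteration for the M-matrix Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ivanov and Baeva on their alternating iteration for the equation $XCX-XD-AX+B=0$. Let $A,D$ be M-matrices, let $B,C\ge 0$, and suppose that the left-hand side is nonpositive at some nonnegative matrix. For a positive shift not smaller than the diagonal entries of $A$ and $D$, the iterates started at zero have nonnegative residuals and increase to the minimal nonnegative solution. One chain of inequalities, common to both half-steps, replaces the six matrix identities of the original proof.

**MSC:** 15A24, 65F45.

**Keywords:** Riccati equation, M-matrix, regular splitting, monotone iteration, minimal nonnegative solution.

## 1 Introduction

Problems in transport theory and Markov chains lead to the nonsymmetric algebraic Riccati equation

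$$\mathcal R(X):=XCX-XD-AX+B=0, \tag{1}$$

where $A\in\mathbf R^{m\times m}$, $D\in\mathbf R^{n\times n}$, $C\in\mathbf R^{n\times m}$ and $B,X\in\mathbf R^{m\times n}$; see [5, 6]. In these problems $A,D$ are the diagonal blocks, and $-B,-C$ the off-diagonal blocks, of an M-matrix $K$. One looks for the minimal nonnegative solution, that is, a nonnegative solution lying entrywise below every other one.

Bai, Guo and Xu [2] compute this solution by solving two linear matrix equations in turn. Variants of their method are due to Guan and Lu [4], Guan [3], and Ivanov and Yang [8]. Write $A=L_A-U_A$ and $D=L_D-U_D$, where $L_A,L_D$ are the lower triangular parts, diagonal included. In the form recorded in [7], Guan's method is

$$\begin{aligned}
Y^{(k)}(\alpha I+L_D)&=(\alpha I-A+X^{(k)}C)X^{(k)}+X^{(k)}U_D+B,\\
(\delta I+L_A)X^{(k+1)}&=Y^{(k)}(\delta I-D+CY^{(k)})+U_AY^{(k)}+B,
\end{aligned}\tag{2}$$

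and that of Ivanov and Yang is

$$\begin{aligned}
Y^{(k)}(\gamma I+L_D)&=(\gamma I-A+X^{(k)}C)X^{(k)}+X^{(k)}U_D+B,\\
(\gamma I+A)X^{(k+1)}&=Y^{(k)}(\gamma I-D+CY^{(k)})+B.
\end{aligned}\tag{3}$$

Ivanov and Baeva [7] introduced a further variant, iteration (4) below, whose convergence is their main theorem. Their proof uses six residual identities, once for the first step and again for the induction step, and ends with a separate argument for minimality.

The proof given here treats both half-steps as one operation and never expands a difference of quadratic terms. Its ingredients are classical. Regular splittings go back to Varga [11]; for nonlinear maps see Ortega and Rheinboldt [9, Chapter 13] and Alefeld and Volkmann [1]. Guo and Laub [6] and Guo [5] studied a fixed splitting of (1) under the condition $\mathcal R(\hat X)\le0$, and our argument for minimality is the standard one from that setting.

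The closest earlier proof we know is Poloni's [10, Theorem 9], for quadratic vector equations. He also observes that the splitting may be changed at each step [10, Remark 12]. His theorem allows the inverted matrix to depend on the iterate. It starts from an already constructed minimal solution, assumed strictly positive, at which the derivative is irreducible or nonsingular. The upper bound and the monotonicity come from two inductions, and the sign of the residual from a third calculation. We keep that last calculation, but obtain the upper bound and the monotonicity from a single chain of inequalities. One induction then suffices. No solution has to be constructed beforehand, and neither strict positivity nor the derivative enters.

Inequalities between matrices are entrywise. A map $F$ is *isotone* if $X\le W$ implies $F(X)\le F(W)$. A *Z-matrix* is a matrix $sI-P$ with $P\ge0$. It is an *M-matrix*, possibly singular, if $s\ge\rho(P)$, where $\rho$ is the spectral radius. Recall that $0\le P\le Q$ implies $\rho(P)\le\rho(Q)$, since $\rho(P)=\lim_j\|P^j\|_\infty^{1/j}$.

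## 2 The iterative method and its properties

The iteration of [7] starts from $X^{(0)}=0$ and reads

$$\begin{aligned}
Y^{(k)}(\gamma I+D)&=(\gamma I-A+X^{(k)}C)X^{(k)}+B,\\
(\gamma I+L_A)X^{(k+1)}&=Y^{(k)}(\gamma I-D+CY^{(k)})+U_AY^{(k)}+B,
\end{aligned}\tag{4}$$

where

$$\gamma>0,\qquad \gamma\ge\max_i a_{ii},\qquad \gamma\ge\max_i d_{ii}.\tag{5}$$

Call $\mathcal R=N-M$ a *regular splitting* if $M$ is an invertible linear map on $\mathbf R^{m\times n}$ with isotone inverse, and $N$ is isotone on the nonnegative matrices.

**Lemma 1.** *Let $\mathcal R=N-M$ be a regular splitting, let $0\le X\le\hat X$, and let $\mathcal R(X)\ge0\ge\mathcal R(\hat X)$. If $M(Y)=N(X)$, then $X\le Y\le\hat X$ and $\mathcal R(Y)\ge0$.*

**Proof.** The assumptions $\mathcal R(X)\ge0$, $0\le X\le\hat X$ and $\mathcal R(\hat X)\le0$ give, in this order,

$$M(X)\le N(X)\le N(\hat X)\le M(\hat X).\tag{6}$$

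The second term is $M(Y)$, so applying $M^{-1}$ yields $X\le Y\le\hat X$. Hence $\mathcal R(Y)=N(Y)-M(Y)=N(Y)-N(X)\ge0$. ∎

**Theorem 1** (Ivanov and Baeva [7]). *Let $A,D$ be M-matrices, let $B,C\ge0$, and let $\gamma$ satisfy (5). Suppose that $\mathcal R(\hat X)\le0$ for some $\hat X\ge0$. Then iteration (4) with $X^{(0)}=0$ is well defined, and:*

(i) *$0\le X^{(k)}\le Y^{(k)}\le X^{(k+1)}\le\hat X$ for all $k\ge0$;*

(ii) *$\mathcal R(X^{(k)})\ge0$ and $\mathcal R(Y^{(k)})\ge0$ for all $k\ge0$;*

(iii) *equation (1) has a minimal nonnegative solution $\tilde X$, both sequences converge to it, and $\tilde X\le\hat X$.*

**Proof.** The two lines of (4) are $M_1(Y^{(k)})=N_1(X^{(k)})$ and $M_2(X^{(k+1)})=N_2(Y^{(k)})$, where

$$\begin{aligned}
M_1(X)&=X(\gamma I+D), & N_1(X)&=(\gamma I-A)X+XCX+B,\\
M_2(X)&=(\gamma I+L_A)X,\quad & N_2(X)&=X(\gamma I-D)+XCX+U_AX+B.
\end{aligned}$$

Both pairs are regular splittings. Indeed, $N_i-M_i=\mathcal R$, and $N_i$ is isotone on the nonnegative matrices because $\gamma I-A$, $\gamma I-D$, $U_A$ and $C$ are nonnegative. For any M-matrix $sI-P$ the Neumann series gives

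$$\big((\gamma+s)I-P\big)^{-1}=\sum_{j\ge0}\frac{P^j}{(\gamma+s)^{j+1}}\ge0.\tag{7}$$

This applies to $D$. It also applies to $L_A$, since passing from $A=sI-P$ to $L_A$ only replaces entries of $P$ by zeros. So each $M_i$ has an isotone inverse.

The conditions $0\le X\le\hat X$ and $\mathcal R(X)\ge0$ hold at $X=0$, because $\mathcal R(0)=B$. By Lemma 1, each half-step preserves them and does not decrease $X$. This proves (i) and (ii).

By (i), the two sequences have a common limit $\tilde X$ with $0\le\tilde X\le\hat X$. In the limit, the first line of (4) becomes $M_1(\tilde X)=N_1(\tilde X)$, that is, $\mathcal R(\tilde X)=0$. The iterates do not depend on $\hat X$, and every nonnegative solution of (1) can serve as $\hat X$. Therefore $\tilde X$ lies below every nonnegative solution. ∎

**Remark 1.** This is all of [7, Theorem 1], whose parts (iii) and (iv) are both contained in (iii) above. That $D$ is an M-matrix follows from the standing assumption in [7] that $K$ is one. The condition $\gamma>0$ is also taken in the proof there, and it loses nothing: since $\gamma\ge a_{ii}\ge0$, the only other possibility is $\gamma=0$, and then $\gamma I+L_A$ is singular. The additional hypothesis in [7] involving a number $\mu$ is not needed.

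**Remark 2.** Theorem 1 remains true if $A$ and $D$ are merely Z-matrices, provided that $\gamma I+D$ and $\gamma I+L_A$ are nonsingular and the other hypotheses are kept. Only the deduction of $X\le Y\le\hat X$ from (6) has to be replaced. For $M=M_1$ or $M_2$, put

$$T(W)=W+\frac{M(Y)-M(W)}{2\gamma}.$$

This map is isotone, because $\gamma I-D\ge0$ and $\gamma I-L_A\ge0$. By (6), $T(X)\ge X$ and $T(\hat X)\le\hat X$. Thus the iterates $T^j(X)$ increase to a fixed point $W$ with $X\le W\le\hat X$. It satisfies $M(W)=M(Y)$, so $W=Y$.

## 3 Related algorithms

The algorithms compared in [7] are based on (2), on (4), and on a choice between (3) and (4). Since Lemma 1 concerns a single half-step, it covers these three iterations and any mixture of them.

**Corollary 1.** *Assume the hypotheses of Theorem 1, and fix positive numbers $\alpha\ge\max_i a_{ii}$ and $\delta\ge\max_i d_{ii}$. Starting from zero, apply any infinite sequence of half-steps taken from (2), (3) and (4). Then the iterates have nonnegative residuals, stay below $\hat X$, and increase to the minimal nonnegative solution of (1).*

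**Proof.** Each of the six half-steps has the form $M(Y)=N(X)$ with $N-M=\mathcal R$. The matrix coefficients of $N$ are nonnegative. The map $M$ multiplies by a positive shift of one of the M-matrices $A,D,L_A,L_D$, so (7) shows that the splitting is regular.

By Lemma 1, the iterates increase, have nonnegative residuals, and lie below $\hat X$ and below every nonnegative solution. Some half-step is used infinitely often. Passing to the limit along its occurrences shows that the limit of the iterates solves (1). ∎
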